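# Decision boundaries for improper online logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Improper algorithms for online logistic regression reach a regret logarithmic in the horizon $n$ without a constant exponential in the radius $B$ of the reference class. One of them, AIOLI (Jézéquel, Gaillard and Rudi, 2020), is improper only in its confidence: its decision boundary is a hyperplane, fitted on quadratic surrogates of the past losses. We ask whether the hyperplane fitted on the exact losses, that of regularized maximum likelihood, could serve instead.

It cannot. Once the dimension $d$ and the radius $B$ exceed $C\log n$, every forecaster that keeps this boundary has regret $\Omega(\sqrt n)$, for every convex penalty minimized at the origin and every way of setting its confidence. With a ridge penalty the best possible regret is $B\sqrt n$ up to a factor $\log n$, the rate of gradient descent. The bound covers AIOLI with exact losses and the Laplace approximation, and extends to sequential normalized maximum likelihood and the sample minmax predictor. In contrast, the hyperplane given by the mean of a tempered posterior supports a regret $O(d\log(Bn))$.

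## 1 Introduction

Online logistic regression is a game of $n$ rounds. In round $t$, a forecaster sees $x_t\in\mathbb R^d$, announces a score $\hat y_t\in\mathbb R$, and then learns a label $y_t\in\{-1,1\}$. With $\ell(z,y)=\log(1+e^{-yz})$, its regret against a parameter $\theta$ is
$$R_n(\theta)=\sum_{t=1}^n\ell(\hat y_t,y_t)-\sum_{t=1}^n\ell(\theta^\top x_t,y_t).$$
It should be small for all $\|\theta\|\le B$ and all sequences with $\|x_t\|\le R$. We take $R=1$ in this introduction.

Online gradient descent guarantees $O(B\sqrt n)$ (Zinkevich, 2003), and Online Newton Step guarantees $O(de^B\log n)$ (Hazan et al., 2007). Both are proper, meaning that their score is a linear function from the reference class. Hazan et al. (2014) showed that proper algorithms suffer $\Omega(\sqrt n)$ as soon as $B$ is of order $\log n$. Bayesian mixtures are improper and reach $O(d\log(Bn))$ (Kakade and Ng, 2004; Foster et al., 2018). See Shamir (2020) for lower bounds and Di Gennaro et al. (2026) for the cost of computing these mixtures.

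Two cheaper methods rely on virtual labels. The sample minmax predictor (SMP) of Mourtada and Gaïffas (2022) refits the model once for each possible label of the new point. On i.i.d. data its excess risk is $O((d+B^2)/n)$. The algorithm AIOLI of Jézéquel et al. (2020) adds both labels at once and replaces the past losses by quadratic minorants. Its regret is $O(dB\log(Bn))$ on all sequences. Its multiclass successors also use surrogates (Jézéquel et al., 2021; Agarwal et al., 2022).

Our question comes from a simple property of AIOLI. Up to a constant, its penalized surrogate losses sum to a quadratic $(\theta-\vartheta_t)^\top A_{t-1}(\theta-\vartheta_t)$ that does not depend on $x_t$. The first-order condition for its score is
$$\hat y_t+\tfrac12\,x_t^\top A_{t-1}^{-1}x_t\,\tanh(\hat y_t/2)=\vartheta_t^\top x_t .$$
Hence $\hat y_t$ has the sign of $\vartheta_t^\top x_t$, and AIOLI is a linear classifier with a nonlinear confidence. *Which linear classifiers can be given a confidence that yields logarithmic regret?* The obvious candidate is the regularized maximum likelihood estimator, which $\vartheta_t$ seems merely to approximate. For the square loss, the analogous choice works (Vovk, 2001; Azoury and Warmuth, 2001).

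**Contributions.** Theorem 2 shows that this candidate fails for every confidence rule and every convex penalty. The surrogates of AIOLI are therefore needed for its regret bound, and not only for its running time. The theorem extends the $\sqrt n$ barrier of Hazan et al. (2014) to a large family of improper methods. It also shows that the fast rate of SMP does not carry over to individual sequences. It applies as well to sequential normalized maximum likelihood (SNML; Roos and Rissanen, 2008), whose regret is nearly minimax for exponential families without covariates (Kotłowski and Grünwald, 2011).

Theorem 3 shows that a linear boundary is not itself an obstacle. The maximum likelihood estimator is the mode of a tempered posterior, and the mean of that same density supports a regret $O(d\log(Bn))$. To our knowledge, all earlier guarantees for forecasters with a linear boundary carry a factor at least linear in $B$.

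| Decision boundary | Regret | Source |
|---|---|---|
| Nonlinear (Bayesian mixture) | $O(d\log(Bn))$ | Kakade and Ng (2004) |
| Minimizer of surrogate losses | $O(dB\log(Bn))$ | Jézéquel et al. (2020) |
| Minimizer of exact losses, any penalty | $\Omega(\sqrt{Bn/\log n})$ | Theorem 2 |
| Minimizer of exact losses, best ridge penalty | $\Omega(B\sqrt n/\log n)$ and $O(B\sqrt n)$ | Theorem 2, Proposition 7 |
| Mean of a tempered posterior | $O(d\log(Bn))$ | Theorem 3 |

*Table 1: Regret according to the decision boundary. The lower bounds assume $d\ge C\log n$ and $C\log n\le B\le\sqrt n$.*

The closest earlier result is due to Zimmert et al. (2022), in portfolio selection. They proved that follow-the-regularized-leader with the log-barrier has regret exponential in the dimension, whereas an algorithm built on quadratic surrogates does not. We borrow the idea of leading a minimizer through many places with unrelated curvature. Our nearly orthogonal cuts also recall the lower bound for Kelley's method (Nesterov, 2004). The new difficulty is that our forecaster is arbitrary away from one hyperplane, so the minimizer must be steered by examples lying exactly on its own boundary. For Theorem 3, the precedent is the use of Grünbaum's inequality to bound the zero-one error of the posterior mean (Gilad-Bachrach et al., 2004). That argument loses a constant factor in the loss, which a regret bound cannot afford.

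**Setting and notation.** Let $\sigma(z)=1/(1+e^{-z})$. A score $\hat y_t$ assigns probability $\hat p_t(y)=\sigma(y\hat y_t)$ to the label $y$. A *penalty* is a lower semicontinuous convex function $\psi:\mathbb R^d\to[0,\infty]$ with $\psi(0)=0$ and bounded sublevel sets. It may depend on $n,d,B,R$. Examples are norms, indicators of balls, and the ridge penalty $\lambda\|\theta\|^2$. We set
$$\ell_t(\theta)=\ell(\theta^\top x_t,y_t),\qquad F_t=\psi+\sum_{s\le t}\ell_s,\qquad \Phi_t=\min F_t .$$
The *leader* $\theta_t$ is the minimizer of $F_{t-1}$, of least norm if there are several. The *gain* of round $t$ is
$$G_t=F_t(\theta_t)-\Phi_t=\ell_t(\theta_t)-(\Phi_t-\Phi_{t-1})\in[0,\ell_t(\theta_t)].\tag{1}$$
Round $t$ is *neutral* if $\theta_t^\top x_t=0$. The letters $c,C$, with or without indices, denote positive absolute constants. We have not tried to optimize them.

## 2 Main contributions

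Section 2.1 defines the forecasters under study, Section 2.2 states the lower bound, and Section 2.3 gives a boundary that escapes it.

### 2.1 Forecasters tied to the leader

A forecaster that shares the boundary of the leader outputs $\hat y_t=0$ on neutral rounds and loses $\log2$. We need somewhat less. A forecaster is *tied to the leader* if, on every neutral round and for both values of $y_t$,
$$\ell(\hat y_t,y_t)\ge\log2-\frac34G_t-\frac{30}{t}.\tag{2}$$
Nothing is required on the other rounds. The forecaster may be randomized and may use the whole history.

Below, $\theta_{t+1}^y$ and $\Phi_t^y$ denote the values that $\theta_{t+1}$ and $\Phi_t$ take when $y_t=y$.

**Lemma 1.** *The following forecasters are tied to the leader.*

1. *Every rule $\hat y_t=\alpha_t(x_t)\,\theta_t^\top x_t$ with an arbitrary function $\alpha_t$, such as clipping or temperature scaling.*
2. *Every mixture $\hat p_t(y)=\int\sigma(y\theta^\top x_t)\,d\nu_t(\theta)$ with $\nu_t$ symmetric about $\theta_t$, such as the Laplace approximation (MacKay, 1992).*
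3. *AIOLI with exact losses: $\hat y_t=\tilde\theta_t^\top x_t$, where*
$$\tilde\theta_t\in\operatorname*{argmin}_\theta\big\{F_{t-1}(\theta)+\ell(\theta^\top x_t,1)+\ell(\theta^\top x_t,-1)\big\}.$$
4. *SNML: $\hat p_t(y)\propto\exp(-\Phi_t^y)$.*
5. *SMP with a ridge penalty $\lambda\ge R^2$: $\hat p_t(y)\propto\sigma(y\,x_t^\top\theta_{t+1}^y)\exp(-\lambda\|\theta_{t+1}^y\|^2/t)$.*

The proof is in Appendix C. The two error terms in (2) serve only for the last two items.

### 2.2 Polynomial lower bound on the regret for every penalty

**Theorem 2.** *There are absolute constants $c,C$ such that the following holds. Let $n\ge2$, $d\ge C\log n$ and $C\log n\le BR\le\sqrt n$. For every penalty $\psi$, there are a random sequence of $n$ examples with $\|x_t\|\le R$ and a fixed $\theta$ with $\|\theta\|\le B$ such that every forecaster tied to the leader satisfies*
$$\mathbb E\,R_n(\theta)\ge c\sqrt{\frac{BR\,n}{\log n}} .$$
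*If $\psi=\lambda\|\cdot\|^2$, with any $\lambda>0$, the bound improves to*
$$\mathbb E\,R_n(\theta)\ge c\,\frac{BR\sqrt n}{\log n}.$$

The sequence does not depend on the forecaster. For a deterministic forecaster, the bound therefore holds on some fixed sequence. Section 4.1 shows that the ridge bound is tight up to the factor $\log n$, and that the logarithmic thresholds on $d$ and $BR$ have the right order.

**Sketch of proof.** Let $\Lambda$ be the supremum of $\psi$ on a ball of radius of order $(\log n)/R$.

*Step 1.* By (1) and (2), on a neutral round the forecaster loses about $G_t/4$ more than the increase of $\Phi_t$. We construct neutral rounds whose gains sum to order $n/(\Lambda+\log n)$ (Proposition 4).

*Step 2.* If $\Lambda$ is large, convexity makes $\psi$ larger still at radius of order $B$. The boundary of the leader then turns slowly, and many neutral rounds are easy for the comparator (Proposition 5).

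One of the two bounds is large whatever the value of $\Lambda$. The full proof is in Appendix B. ∎

### 2.3 A linear boundary with logarithmic regret

Take $\psi=\lambda\|\cdot\|^2$ and consider the density $\pi_t\propto\exp(-F_{t-1}/6)$. Its mode is $\theta_t$. Let $\bar\theta_t$ be its mean, and set
$$q_t(y)=\Big(\int\sigma(y\theta^\top x_t)^{1/6}\,d\pi_t(\theta)\Big)^{6}.$$
The *mean forecaster* outputs $\hat y_t=0$ if $\bar\theta_t^\top x_t=0$. Otherwise, with $y^*=\operatorname{sign}(\bar\theta_t^\top x_t)$, it gives probability $q_t(-y^*)$ to the label $-y^*$ and the rest to $y^*$.

**Theorem 3.** *On every sequence with $\|x_t\|\le R$, the mean forecaster satisfies $\operatorname{sign}\hat y_t=\operatorname{sign}(\bar\theta_t^\top x_t)$ for all $t$, and for all $\theta\in\mathbb R^d$,*
$$R_n(\theta)\le\lambda\|\theta\|^2+3d\log\Big(1+\frac{nR^2}{8d\lambda}\Big).$$

The bound for AIOLI has $1+BR$ in place of the leading factor $3$.

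**Proof.** If $x_t=0$, then $q_t(\pm1)=1/2$. Otherwise $\theta^\top x_t$ has a log-concave density under $\pi_t$. By Lemma 6 below and the strict monotonicity of $\sigma$, we have $q_t(y)\le1/2$ when $y\bar\theta_t^\top x_t=0$, and $q_t(y)<1/2$ when $y\bar\theta_t^\top x_t<0$. This gives the sign. Jensen's inequality gives $q_t(1)+q_t(-1)\le1$, so in all cases $\hat p_t(y)\ge q_t(y)$ for both labels.

The rest is the standard argument of Vovk (2001) and Kakade and Ng (2004). By telescoping,
$$\sum_{t=1}^n\ell(\hat y_t,y_t)\le-\sum_{t=1}^n\log q_t(y_t)=-6\log\frac{\int e^{-F_n/6}}{\int e^{-F_0/6}} .$$
Let $V=\sum_tx_tx_t^\top$. Since $\sigma'\le1/4$, we have $F_n(\theta_{n+1}+\delta)\le\Phi_n+\delta^\top(\lambda I+V/8)\delta$ for all $\delta$. The right-hand side above is thus at most $\Phi_n+3\log\det(I+V/(8\lambda))$. We conclude with $\Phi_n\le F_n(\theta)$ and $\operatorname{Tr}V\le nR^2$. ∎

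## 3 Key ideas of the analysis

### 3.1 Moving the leader without accumulating curvature

A quadratic surrogate has the same curvature everywhere, so each example makes all later leaders more stable. A logistic loss is curved only near the hyperplane $\{\theta:\theta^\top x_t=0\}$, which we call a *wall*. We lead $\theta_t$ through exponentially many sites, each far from the walls used before it.

Write $\theta=(\beta,v)$, hold $\beta$ near $1$, and let $\xi=v/\beta$. A neutral round is then an affine wall through the current value of $\xi$. Far on its negative side, a wall labelled $-1$ has no effect, whereas a wall labelled $+1$ acts as a constant force along its normal.

Take nearly orthogonal unit vectors $u_j$, and suppose that the total force points along $u_{j-1}$. This force keeps $u_{j-1}^\top\xi$ above roughly $1$. We add negative walls until $(3u_{j-1}-u_j)^\top\xi$ is roughly nonpositive. Together these two constraints act as a lever and drive $u_j^\top\xi$ above roughly $3$. From there, positive walls with normal $u_j-u_{j-1}$ turn the force towards $u_j$. The size of the force is unchanged, so later stages cost no more rounds, on average, than early ones.

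**Proposition 4.** *There are absolute constants $c_1$ and $C_1\ge2$ such that the following holds. Let $M\ge2$ be an integer, and suppose that $\psi\le\Lambda$ on the ball of radius $C_1(\log M)/R$. If*
$$\min(d,BR)\ge C_1\log M\qquad\text{and}\qquad n\ge C_1M(\Lambda+\log M),$$
*then there are a random sequence and a fixed $\|\theta\|\le B$ such that every forecaster tied to the leader has*
$$\mathbb E\,R_n(\theta)\ge c_1M-C_1(\Lambda+\log M\log n).$$

Large penalties are handled by a construction in the plane.

**Proposition 5.** *Let $d\ge2$, $BR\ge123$, and let $S$ be an integer with $1\le S\le n/33$. If $\psi(z)>S$ for some $\|z\|\le B/41$, then there are a random sequence and a fixed $\|\theta\|\le B$ such that every forecaster tied to the leader has $\mathbb E\,R_n(\theta)\ge S/30-C_2\log n$.*

### 3.2 A Grünbaum inequality for the sigmoid

A real random variable with a log-concave density falls on each side of its mean with probability at least $1/e$ (Grünbaum, 1960; Lovász and Vempala, 2007). The mean can still disagree with the average prediction. For instance, if $Z=a(1-X)$ with $X$ standard exponential, then $\mathbb EZ=0$ but $\mathbb E\sigma(Z)\to1-1/e>1/2$ as $a\to\infty$. Tempering removes this disagreement at all scales.

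**Lemma 6.** *If $Z$ has a log-concave density and $\mathbb EZ=0$, then $\big(\mathbb E\,\sigma(Z)^{1/6}\big)^6\le1/2$.*

The proof is in Appendix C.

## 4 Extensions

### 4.1 Sharpness of the rate and of the assumptions

**Proposition 7.** *With $\psi=\lambda\|\cdot\|^2$, AIOLI with exact losses satisfies*
$$R_n(\theta)\le\lambda\|\theta\|^2+\frac{nR^2}{8\lambda}.$$
*With $\psi=R^2\|\cdot\|^2$ on the ball of radius $B$ and $\psi=\infty$ outside, it satisfies, for $\|\theta\|\le B$,*
$$R_n(\theta)\le B^2R^2+2\min\Big\{e^{2BR},\ e^{2d}\Big(1+\frac{2BR}{d}\Big)^d\Big\}\,d\log(1+n).$$

The proof is in Appendix C. With the best $\lambda$, the first bound is $BR\sqrt{n/2}$, which matches Theorem 2 up to the factor $\log n$. If $d$ and $BR$ are $O(\log n)$ and one of them is $o(\log n)$, the second bound is $n^{o(1)}$. So neither threshold in Theorem 2 can be lowered to $o(\log n)$.

### 4.2 Online versus batch

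Mourtada and Gaïffas (2022) obtain their excess risk bound for SMP with $\lambda=R^2$, in our normalization. With this tuning, the regret on individual sequences is almost linear.

**Corollary 8.** *If $n\ge C$ and $\min(d,BR)\ge C\log n$, then SMP with $\lambda=R^2$ has regret at least $cn/\log^2n$ on some sequence.*

**Proof.** Apply Lemma 1 and Proposition 4 with $\Lambda=C_1^2\log^2n$ and $M=\lfloor n/(2C_1\Lambda)\rfloor$. ∎

## 5 Conclusion and future work

Logarithmic regret is compatible with a linear decision boundary, but not with the boundary of regularized maximum likelihood. No adjustment of the confidence repairs that estimator. Its boundary has to move, as it does under the surrogates of AIOLI or when the posterior mode is replaced by the mean.

For general penalties, a gap of about $\sqrt{BR}$ remains between our lower bound and the upper bound $BR\sqrt n$. We also do not treat penalties that change with time. Some restriction is necessary there, since a data-dependent penalty can place the leader anywhere.

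Finally, the mean forecaster requires log-concave integration. We do not know whether a linear boundary and the bound of Theorem 3 can be obtained together at the computational cost of AIOLI.

## A Notation and conventions

**Scaling.** Multiplying the inputs by a constant and dividing the parameters by it maps penalties to penalties. It preserves $BR$, the losses, the gains and condition (2). We may therefore choose convenient units.

**Padding.** A sequence shorter than $n$ is completed by rounds with $x_t=0$ and independent fair labels. This does not decrease the expected regret.

**Blocks.** A *block* $(x,N,p)$ consists of $N$ rounds with input $x$. Exactly $pN$ of its labels are $+1$, in a uniformly random order independent of everything else. After a block, $F_t$ does not depend on this order.

Let $\mathcal H$ be the binary entropy. The loss of $\theta$ on the block is at least $N\mathcal H(p)$, with equality when $\sigma(\theta^\top x)=p$. The expected loss of any forecaster on the block is at least the entropy of the labels, namely
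$$\log\binom N{pN}\ge N\mathcal H(p)-\log(N+1).\tag{3}$$

For a unit vector $u$, the *anchor* of length $N$ along $u$ is the block $((\log3)u,N,3/4)$. Write its loss as $N\mathcal H(3/4)+P(\beta)$, where $\beta=u^\top\theta$. Then $P$ is convex and nonnegative, and direct computation gives
$$P(1)=0,\quad P(0)\ge\frac N8,\quad P'(0)=-\frac{N\log3}4,\quad P''\ge\frac N8\ \text{ on }[\tfrac12,\tfrac32].\tag{4}$$

**Stability of the curvature.** Since $|(\log\sigma')'|\le1$, we have (see Bach, 2010)
$$\sigma'(z')\le e^{|z-z'|}\sigma'(z)\qquad\text{for all }z,z'\in\mathbb R.\tag{5}$$

## B Proof of the main theorem

### B.1 Small penalties: proof of Proposition 4

**Parameters.** Set
$$r=10^4,\quad b=\lceil40\log(2100\,rM)\rceil,\quad m=\lceil100\Lambda/b\rceil+1,\quad E=bm,$$
$$\mu=E/4000,\quad N=400\,rME,\quad N'=8\mu r^2,\quad T=20\,rME .$$
Then $100\Lambda\le E\le100\Lambda+2b$.

Choose unit vectors $u_{-1},u_0,\dots,u_M\in\mathbb R^k$ with $|u_i^\top u_j|\le\varepsilon:=1/320$ for $i\ne j$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $k=O(\log M)$.

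All inputs will be supported on $k+1$ coordinates. Minimizing $\psi$ over the other coordinates yields a penalty with the same bound $\Lambda$. This leaves $\Phi_t$ and $G_t$ unchanged and maps leaders to minimizers. So we assume $d=k+1$.

Write $\theta=(\beta,v)\in\mathbb R\times\mathbb R^k$, with canonical basis $e_0,\dots,e_k$. Let $\xi=v/\beta$, and let $\xi_t$ be its value at $\theta_t$. Define
$$\mathcal D=\{(\beta,v):|\beta-1|\le\tfrac12,\ \|v\|\le r\}.$$
We choose units in which $R=9rb$. Points of $\mathcal D$ have norm at most $2r=18r^2b/R$. For $C_1$ large enough, they are thus admissible comparators, and $0\le\psi\le E/100$ on $\mathcal D$.

**The sequence.** The *wall* with normal $a\in\mathbb R^k$ and level $\kappa\in\mathbb R$ is the input $x=b(-\kappa,a)$, so that
$$\theta^\top x=b\beta\,(a^\top\xi-\kappa).$$
The *opening* has three parts:

- the anchor of length $N$ along $e_0$;
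- the blocks $(e_i/r,N',1/2)$ for $i=1,\dots,k$;
- $m$ walls with normal $u_0$, level $2$ and label $+1$.

Every later round is a wall whose level is $a^\top\xi_t$, where $a$ is its normal. These rounds are therefore neutral. For $j=1,\dots,M$, stage $j$ has two parts:

- *Push.* While some $a\in\{3u_{j-1}-u_j,\ u_{j-2}\}$ satisfies $a^\top\xi_t>1/10$, play the first such normal with label $-1$.
- *Pull.* Play $m$ rounds with normal $u_j-u_{j-1}$ and label $+1$.

We stop when stage $M$ ends or $T$ rounds after the opening, whichever comes first. Let $t_0$ be the last round of the opening and $t_1$ the last round played.

**The objective.** Let $K=N\mathcal H(3/4)+kN'\log2$. Since $\ell(z,1)=\ell(z,-1)-z$, for $t_0\le t\le t_1$ we have
$$F_t(\theta)=K+\psi(\theta)+P(\beta)+Q(v)+W_t(\theta)+h_t\beta-E\,f_t^\top v .\tag{6}$$
Here
$$Q(v)=N'\sum_{i=1}^k\log\cosh\frac{v_i}{2r},\qquad W_t(\theta)=\sum_{\text{walls }s\le t}\log\big(1+e^{\theta^\top x_s}\big)\ge0 .$$
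Moreover, $h_t/b$ is the sum of the levels, and $mf_t$ is the sum of the normals, of the walls labelled $+1$ so far.

During the push of stage $j$ we have $f_t=u_{j-1}$. During its pull, $f_t$ lies on the segment $[u_{j-1},u_j]$. Hence $\|f_t\|\le1$.

Since $1/8\le\sigma'\le1/4$ on $[-1,1]$, we have $\mu I\preceq\nabla^2Q\preceq2\mu I$ on $\mathcal D$. So $\frac\mu2\|v\|^2\le Q(v)\le\mu\|v\|^2$ there. With (4), this also shows that $F_t$ is $\mu$-strongly convex on $\mathcal D$.

Call $w\in\mathbb R^k$ *clear* at time $t$ if $a^\top w\le\kappa-1/20$ for every wall $(a,\kappa)$ played so far. In that case, for all $\beta\ge1/2$,
$$W_t(\beta,\beta w)\le(m+T)e^{-b/40}\le E/100 .\tag{7}$$

**Lemma 9.** *For $t_0\le t\le t_1$, the following hold.*

*(i) Every wall so far has level in $[1/10,8r]$. Those labelled $+1$ have level in $[3/2,4r]$.*

*(ii) $F_t$ has a unique minimizer $\theta_{t+1}$, which lies in the interior of $\mathcal D$.*

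*(iii) If the push of stage $j$ ends after round $t$, then $u_{j-1}^\top\xi_{t+1}\ge9/10$.*

**Proof.** Claim (i) holds at $t_0$. We assume (i) at time $t$, deduce (ii) and (iii), and then deduce (i) at time $t+1$.

*Claim (ii).* By (i), the point $0$ is clear and $0\le h_t\le4r(M+1)E\le8rME$. Let $(\beta,v)$ minimize $F_t$ over $\mathcal D$. Comparing it with $(\beta,0)$ in (6) gives
$$\tfrac\mu2\|v\|^2\le E\|v\|+E/50 .$$
This excludes $\|v\|=r$, because $\mu r^2/2=12500E$. Comparing it with $(1,0)$ gives
$$P(\beta)\le E/50+h_t/2+Er\le5rME<N/64 .$$
By (4), this excludes $|\beta-1|=1/2$. The minimizer over $\mathcal D$ is thus interior, hence global by convexity. It is unique because $P+Q$ is strictly convex.

*Claim (iii).* Let $w=3u_j+u_{j-1}$. We check that $w$ is clear.

- A push wall of a stage $i\le j$ has level at least $1/10$. For an orthonormal family, $(3u_{i-1}-u_i)^\top w$ would equal $-1$ if $i=j-1$ and $0$ otherwise, and $u_{i-2}^\top w$ would vanish. The actual values are therefore at most $16\varepsilon=1/20$.
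- A wall labelled $+1$ has level at least $3/2$. Its normal $a$ is $u_0$, or $u_i-u_{i-1}$ with $i<j$. Hence $a^\top w\le1+8\varepsilon$.

Now compare $\theta_{t+1}=(\beta,\beta\xi_{t+1})$ with $(\beta,\beta w)$, which lies in $\mathcal D$ since $\|\beta w\|\le6$. Using (6), (7) and $f_t=u_{j-1}$, we get
$$E\beta\,u_{j-1}^\top(w-\xi_{t+1})\le\frac E{100}+36\mu+\frac E{100}\le\frac{3E}{100}.$$
Therefore $u_{j-1}^\top\xi_{t+1}\ge1-3\varepsilon-6/100\ge9/10$.

*Claim (i) at time $t+1$.* The upper bounds follow from $\|\xi_{t+1}\|\le2r$, since push normals have norm at most $4$ and pull normals at most $2$. A push wall has level above $1/10$ by construction. By (iii) and the stopping rule of the push, the first wall of a pull has level
$$(u_j-u_{j-1})^\top\xi_{t+1}=2u_{j-1}^\top\xi_{t+1}-(3u_{j-1}-u_j)^\top\xi_{t+1}\ge\frac{18}{10}-\frac1{10}\ge\frac32 .$$
Finally, suppose that rounds $t$ and $t+1$ belong to the same pull, with normal $a$. The optimality of $\theta_t$ and $\theta_{t+1}$ gives $\ell_t(\theta_{t+1})\le\ell_t(\theta_t)=\log2$. Thus $\theta_{t+1}^\top x_t\ge0$, which means $a^\top\xi_{t+1}\ge a^\top\xi_t\ge3/2$. ∎

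The sequence is therefore well defined, and its inputs have norm at most $b\sqrt{64r^2+16}\le R$. Its length is at most $N+kN'+m+T=O(ME)$, which is at most $n$ for $C_1$ large enough. Only the order of the labels within the blocks is random.

**The total gain.** Let $G=\sum_{t_0<t\le t_1}G_t$. By (1),
$$G=(t_1-t_0)\log2-(\Phi_{t_1}-\Phi_{t_0}).\tag{8}$$
We show that $G\ge c_0M$ for an absolute constant $c_0$.

Suppose first that $t_1-t_0=T$. We have $\Phi_{t_0}\ge K$ and $\Phi_{t_1}\le F_{t_1}(1,0)\le K+9rME$. Then (8) gives $G\ge(20\log2-9)\,rME\ge M$.

Otherwise all $M$ stages were completed. At the end of the push of stage $j$, the leader has $u_{j-1}^\top v\ge\frac12\cdot\frac9{10}$ by Lemma 9. At the end of the next push, it has $u_{j-1}^\top v\le\frac32\cdot\frac1{10}$ by the stopping rule. Its path therefore has length at least $\frac3{10}(M-1)\ge\frac{3M}{20}$. By strong convexity and the Cauchy–Schwarz inequality,
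$$G\ge\frac\mu2\sum_{t_0<t\le t_1}\|\theta_{t+1}-\theta_t\|^2\ge\frac{\mu}{2T}\Big(\frac{3M}{20}\Big)^2\ge c_0M .$$

**The regret.** By (3), the expected loss of the forecaster during the opening is at least $K-(k+1)\log(n+1)$. By (2) and (8), its loss afterwards is at least
$$\Phi_{t_1}-\Phi_{t_0}+G/4-30(1+\log n).$$
We also have $\Phi_{t_0}\le F_{t_0}(1,0)\le K+3E$. The comparator $\theta=\theta_{t_1+1}\in\mathcal D$ is deterministic, and its loss is at most $\Phi_{t_1}$. After padding,
$$\mathbb E\,R_n(\theta)\ge\frac{c_0M}4-3E-(k+1)\log(n+1)-30(1+\log n).$$
Since $E=O(\Lambda+\log M)$ and $k=O(\log M)$, this proves Proposition 4. ∎

### B.2 Large penalties: proof of Proposition 5

Choose units in which $B=41$ and $R\ge3$. We first find $\rho\in[0,1)$ and a unit vector $w$ such that
$$\psi(\theta)\le S\rho\ \text{ for }\|\theta\|\le\rho,\qquad\psi(\theta)\ge S(w^\top\theta-\rho)_+\ \text{ for all }\theta.\tag{9}$$
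Consider the radii $\rho'\ge0$ such that $\psi\le S\rho'$ on the ball of radius $\rho'$. By convexity and lower semicontinuity, and since the radius $1$ fails by assumption, they form an interval $[0,\rho]$ with $\rho<1$.

Let $\rho'>\rho$. Some $z$ with $\|z\|\le\rho'$ has $\psi(z)>S\rho'$. So $\psi$ has an affine minorant $g^\top\theta-\gamma$ with $g^\top z-\gamma>S\rho'$, and $\gamma\ge0$ because $\psi(0)=0$. Hence $\|g\|>S$ and $\gamma<\|g\|\rho'$. As $\psi\ge0$, it follows that $\psi(\theta)\ge S(g^\top\theta/\|g\|-\rho')_+$. Letting $\rho'\downarrow\rho$ along a sequence on which $g/\|g\|$ converges gives (9).

Let $T=\lfloor S/3\rfloor$ and $v=w^\top\theta$. We construct $T$ neutral rounds on which a fixed comparator has margin at least $3$.

*Case $\rho=0$.* Play the example $(3w,+1)$ for $T$ rounds. We have $\theta_1=0$. For $1\le t\le T$, (9) gives $F_t(\theta)>F_t(0)$ whenever $v\ne0$. All rounds are thus neutral, and the comparator $w$ has margin $3$.

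*Case $\rho>0$.* Take a unit vector $u\perp w$, and let $\beta=u^\top\theta$ and $\xi=v/\beta$. Play the anchor of length $N=32S$ along $u$, followed by $T$ rounds with
$$x_t=\frac{3(w-\xi_tu)}{1+|\xi_t|},\qquad y_t=+1 .$$
We show by induction that on these rounds the leader has $\beta>0$ and $\xi\le19$. Relative to their value at the origin, the earlier rounds of this kind contribute at least $-\frac S2(|\beta|+v_+)$ at $\theta_t$, and at most $S\rho$ at $\rho u$. By (4), (9) and the convexity of $P$, the inequality $F_{t-1}(\theta_t)\le F_{t-1}(\rho u)$ implies
$$S(v_+-\rho)-\frac{N\log3}4\beta-\frac S2(|\beta|+v_+)\le S\rho-\frac{N\rho}8+S\rho .$$
This reads $v_++2\rho\le16(\log3)\beta+|\beta|$, and both claims follow.

These $T$ rounds are therefore well defined and neutral. On them, the comparator $u+40w$ has margin $3(40-\xi_t)/(1+|\xi_t|)\ge3$. It also minimizes the loss of the anchor.

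In both cases, (1) and (2) show that the forecaster loses at least $\frac14\log2-30/t$ on each of the $T$ rounds. The comparator loses at most $\log(1+e^{-3})\le\frac14\log2-\frac1{10}$. With (3) and padding, we obtain
$$\mathbb E\,R_n(\theta)\ge T/10-\log(n+1)-30(1+\log n).\qquad∎$$

### B.3 Conclusion of the proof of Theorem 2

Take $R=1$. Let $\rho_0=C_1\log n$, let $\Lambda$ be the supremum of $\psi$ on the ball of radius $\rho_0$, and let $q=B/(41\rho_0)$. By taking $C$ large, we may assume that $q$ and $n$ exceed any given absolute constant.

Set $\Gamma=q$ for a general penalty and $\Gamma=q^2$ for a ridge penalty. In both cases $\psi(q\theta)\ge\Gamma\psi(\theta)$. It suffices to prove a lower bound of order $\sqrt{\Gamma n}$. Since $B\le\sqrt n$, we have
$$\sqrt{n/\Gamma}\ge41\rho_0\ge\max(33,\log n).$$

If $\Lambda>\sqrt{n/\Gamma}$, then $\psi$ exceeds $\sqrt{\Gamma n}$ somewhere in the ball of radius $B/41$. Proposition 5 applies with $S=\lfloor\sqrt{\Gamma n}\rfloor\le n/33$ and gives the bound.

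Otherwise, let $M=\lfloor\sqrt{\Gamma n}/(2C_1)\rfloor$. Then $2\le M\le n$ and $C_1M(\Lambda+\log M)\le n$. Proposition 4 gives an expected regret of at least
$$c_1M-C_1\big(\sqrt{n/\Gamma}+\log^2n\big).$$
This is at least $c_1M/2$ when $\Gamma$ and $n$ are large enough. ∎

## C Lemmas and remaining proofs

**Proof of Lemma 1.** Fix a neutral round. In items 1 and 2 we have $\hat y_t=0$ directly.

For item 3, the function $z\mapsto\ell(z,1)+\ell(z,-1)$ is uniquely minimized at $0$. So $\theta_t$ minimizes both parts of the objective, and every minimizer has score $0$.

For item 4, let $G_t^y\ge0$ be the gain under the label $y$. By (1), $\hat p_t(y)=\sigma(G_t^y-G_t^{-y})\le\sigma(G_t^y)$. The loss is thus at least $\log2-G_t/2$.

For item 5, the Hessian of $F_t$ does not depend on $y_t$. Let
$$H=\nabla^2F_t(\theta_t),\qquad\omega=x_t^\top H^{-1}x_t,\qquad\delta_y=\theta_{t+1}^y-\theta_t .$$
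Under the label $y$ we have $\nabla F_t(\theta_t)=-yx_t/2$. Strong convexity gives $\|\delta_y\|\le R/(4\lambda)\le1/(4R)$. By (5), $e^{-1/4}H\preceq\nabla^2F_t\preceq e^{1/4}H$ within distance $1/(4R)$ of $\theta_t$. Evaluating $F_t$ at $\theta_t+\frac y2e^{-1/4}H^{-1}x_t$, which lies within this distance, yields
$$G_t^y\ge e^{-1/4}\omega/8 .$$

Next, $\delta_y=\frac y2\bar H_y^{-1}x_t$, where $\bar H_y$ is the average Hessian on the segment $[\theta_t,\theta_{t+1}^y]$. Hence $\Delta_y:=y\,x_t^\top\theta^y_{t+1}$ lies in $[e^{-1/4}\omega/2,\ e^{1/4}\omega/2]$. Moreover, $2\lambda\|\delta_y\|^2\le\delta_y^\top\bar H_y\delta_y=\Delta_y/2$, so $\lambda\|\delta_1-\delta_{-1}\|^2\le\omega$. We also have $\lambda\|\theta_{t+1}^y\|^2\le F_t(0)\le t$. Since $\log\sigma$ is $\frac12$-Lipschitz on $[0,\infty)$,
$$|\hat y_t|\le\frac{|\Delta_1-\Delta_{-1}|}2+\frac\lambda t\Big|\|\theta^1_{t+1}\|^2-\|\theta^{-1}_{t+1}\|^2\Big|\le\frac\omega2\sinh\frac14+2\sqrt{\frac\omega t}.$$
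With $\sqrt{\omega/t}\le\omega/120+30/t$, we get
$$|\hat y_t|/2\le0.072\,\omega+30/t\le\tfrac34G_t+30/t .$$
Finally, $\ell(\hat y_t,y_t)\ge\log2-|\hat y_t|/2$ by convexity, which proves (2). ∎

**Proof of Lemma 6.** Let $\varphi=(2\sigma)^{1/6}$. We must show that $\mathbb E\varphi(Z)\le1$. Set $p=\mathbb P(Z>0)$, $q=1-p$ and $a=\mathbb EZ_+=\mathbb EZ_-$. Grünbaum's inequality gives $q\ge1/e$, hence $p\le2q$.

*Positive part.* For $s\in[0,1]$ we have $(1+s/3)^2\le(1+s)^{5/6}$. Indeed, the left side is convex, the right side is concave, they agree at $0$, and $(4/3)^{12}<32$. Integrating the reciprocals gives $(1+s)^{1/6}-1\le s/(6+2s)$. For $z\ge0$, take $s=\tanh(z/2)\le z/2$ to obtain $\varphi(z)-1\le z/(12+2z)$. This bound is concave in $z$, so Jensen's inequality gives
$$\mathbb E\big[(\varphi(Z)-1)\mathbf 1_{Z>0}\big]\le\frac a{12+2a/p}.$$

*Negative part.* Since $2\sigma(z)=e^{z/2}/\cosh(z/2)$, we have $\varphi(z)\le e^{z/12}$. Let $Y$ have the law of $-Z$ given $Z<0$, and let $X$ be exponential with the same mean $a/q$. The function $\log\mathbb P(Y>s)$ is concave and vanishes at $0$. So $\mathbb P(Y>s)-\mathbb P(X>s)$ is first nonnegative and then nonpositive, and its integral is zero. Its integral against the decreasing function $e^{-s/12}$ is therefore nonnegative. This says that $\mathbb E[1-e^{-Y/12}]\ge\mathbb E[1-e^{-X/12}]$, and hence
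$$\mathbb E\big[(1-\varphi(Z))\mathbf 1_{Z<0}\big]\ge\frac a{12+a/q}.$$
Since $2/p\ge1/q$, the negative part dominates. ∎

**Proof of Proposition 7.** Let $J_t=\lambda\|\cdot\|^2+\sum_{s\le t}\ell_s$, with $\lambda=R^2$ for the second bound. Let $g$ and $g'$ be the gradients at $\tilde\theta_t$ of the losses of $(x_t,y_t)$ and $(x_t,-y_t)$. As in Jézéquel et al. (2020), we use that both are multiples of $x_t$, with coefficients whose product is $-\sigma'(\hat y_t)$.

Let $\delta=\theta_{t+1}-\tilde\theta_t$. Adding the first-order conditions of the two minimizers gives
$$\big(\nabla J_t(\theta_{t+1})-\nabla J_t(\tilde\theta_t)\big)^\top\delta\le g'^\top\delta .\tag{10}$$
By convexity and the optimality of $\theta_t$,
$$\ell_t(\tilde\theta_t)\le\ell_t(\theta_{t+1})+|g^\top\delta|\le\Phi_t-\Phi_{t-1}+|g^\top\delta| .$$
So $R_n(\theta)$ is at most $\psi(\theta)$ plus the sum of the terms $|g^\top\delta|$. From (10), $\|\delta\|\le\|g'\|/(2\lambda)$. Hence $|g^\top\delta|\le R^2/(8\lambda)$, which proves the first bound.

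For the second bound, define
$$\tau_t(\theta)=\sigma'(\theta^\top x_t)\,x_t^\top\nabla^2J_t(\theta)^{-1}x_t,\qquad H=\nabla^2J_t(\tilde\theta_t).$$
Here $R\|\delta\|\le1/2$, so (5) and (10) give $\|\delta\|_H\le\sqrt e\,\|g'\|_{H^{-1}}$. Hence $|g^\top\delta|\le2\tau_t(\tilde\theta_t)$.

For a fixed $\theta'$, the Hessian $\nabla^2J_t(\theta')$ grows by rank-one updates, so
$$\sum_{t=1}^n\tau_t(\theta')\le\log\frac{\det\nabla^2J_n(\theta')}{\det\nabla^2J_0(\theta')}\le d\log(1+n).$$
By (5), $\tau_t(\tilde\theta_t)\le e^{2\alpha}\tau_t(\theta')$ whenever $R\|\tilde\theta_t-\theta'\|\le\alpha$. We sum over an $(\alpha/R)$-net of the ball of radius $B$. One point suffices for $\alpha=BR$, and $(1+2BR/d)^d$ points suffice for $\alpha=d$. ∎
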